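# Gram Matrices of Matrix Infinitely Divisible Series: Divisibility Criteria and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask whether infinite divisibility passes from the coefficients of a matrix series $\mathbf A=\sum_k\xi_k\mathbf A_k$ to its Gram matrix $\mathbf A^*\mathbf A$. For independent symmetric coefficients in the Thorin class, such as Laplace, Student and symmetric stable variables, we prove that every linear statistic of $\mathbf A^*\mathbf A$ is again in the Thorin class, and hence infinitely divisible (i.d.), whatever the matrices $\mathbf A_k$. We also determine all i.i.d. coefficient laws that keep these statistics in the Thorin class. For coefficients that are generalized gamma convolutions (GGCs), the answer depends on the matrices. A quadratic form is i.d. for all independent GGC coefficients if and only if, in its signed graph, no walk of odd length joins vertices that each meet edges of both signs. This gives an exact criterion for the whole Gram matrix to be i.d. In particular, every quadratic form with nonnegative coefficients preserves GGCs, and we show that this fails for cubic polynomials. Lastly, we derive a small-ball inequality for structured measurement matrices that needs only four moments.

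**Index Terms**—Random matrix, Gram matrix, quadratic form, infinitely divisible distribution, generalized gamma convolution, prestarlike function.

## I. Introduction

A matrix i.d. series is a random matrix $\mathbf A=\sum_{k=1}^K\xi_k\mathbf A_k$, where the $\mathbf A_k\in\mathbb C^{M\times N}$ are fixed and the $\xi_k$ are independent real i.d. variables. Zhang, Gao, Hsieh, Hang and Tao [1] studied tail inequalities for such series. Their application to compressed sensing involves the Gram matrix
$$
\mathbf A^*\mathbf A=\sum_{j,k}\xi_j\xi_k\mathbf G_{jk},\qquad \mathbf G_{jk}:=\tfrac12(\mathbf A_j^*\mathbf A_k+\mathbf A_k^*\mathbf A_j).
$$
To treat it as another i.d. series, they take GGC coefficients, apply Bondesson's product theorem [3] to each $\xi_j\xi_k$, and replace these dependent products by independent copies. This leaves a basic question untouched: *is the Gram matrix itself i.d., and if not, are its linear statistics?*

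For Hermitian $\mathbf H$, the linear statistic $\operatorname{tr}(\mathbf H\mathbf A^*\mathbf A)$ is the quadratic form
$$
Q_{\mathbf C}:=\sum_{j,k}C_{jk}\xi_j\xi_k,\qquad C_{jk}=\operatorname{tr}(\mathbf H\mathbf G_{jk}).\tag{1}
$$
Examples are $\|\mathbf A\mathbf x\|_2^2$ and the real and imaginary parts of the entries of $\mathbf A^*\mathbf A$. Every real symmetric $\mathbf C$ occurs, as one sees by taking $\mathbf A_k=\mathbf e_k^T$ and $\mathbf H=\mathbf C$.

For Gaussian coefficients, a rotation diagonalizes $\mathbf C$ and shows that $Q_{\mathbf C}$ is i.d. Lévy [4] showed that the Gram matrix need not be, and joint infinite divisibility of Gaussian quadratic forms has been studied further in [5], [6]. For non-Gaussian coefficients, a rotation destroys independence.

Beyond the Gaussian case, the closest results are closure theorems. GGCs are closed under independent products [3], and closure under powers $q\ge1$ is treated by Sjödin [7] and by Wang and Yin [8]. Kloster [9] gives a characterization and a closure property of the two-sided Thorin class. Mergny [10] treats the stability of Dirichlet means under classical convolutions, which in our setting corresponds to the forms $(\xi_1+\xi_2)^2$ and $\xi_1\xi_2$. Sums, products and powers of independent variables produce expressions in which each variable occurs once. They do not reach a general quadratic form, or even $\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1$. To our knowledge, the general question has not been considered.

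### A. Overview of the Main Results

We obtain three main results.

1. For symmetric coefficients in the Thorin class, every quadratic form, definite or not, is in the Thorin class (Theorem 3.1 and Corollary 3.1). No moments are assumed.
2. A non-degenerate i.i.d. sequence has this property exactly when $\xi_1$ is symmetric and $\xi_1^2$ is a driftless GGC of Thorin mass at most $1/2$ (Theorem 3.2).
3. For GGC coefficients, we classify the quadratic forms, and the Gram matrices, that are always i.d. (Theorem 3.3 and Corollary 3.2).

The positive statements come from applying the convolution theorem of Suffridge and Ruscheweyh [11], [12], one variable at a time, to negative powers of polynomials without zeros in a product of half-planes. This strategy is modeled on the theory of stable polynomials, in particular on [13]–[16]. The negative statements come from constructing real zeros of characteristic functions.

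Section II collects the preliminaries and Section III states the main results. Section IV gives an application, and Section V concludes. Appendix A discusses prestarlike functions, and Appendix B contains the proofs.

## II. Preliminaries on the Thorin Class

Throughout, $\gamma_a$ is a gamma variable with shape $a$ and unit rate, and $g$ is a standard Gaussian variable. Variables combined in a sum or product are independent unless the context says otherwise. We write $\Pi=\{z\in\mathbb C:\operatorname{Re}z>0\}$.

### A. Generalized Gamma Convolutions

**Definition 2.1.** The *Thorin class* $\mathcal T$ is the weak closure of the laws of finite sums $\sum_l\theta_l\gamma_{a_l}$ with $\theta_l\in\mathbb R$. Restricting to $\theta_l>0$ gives the *GGCs*.

A variable $X\ge0$ is a GGC if and only if
$$
\mathbb Ee^{-sX}=\exp\Big(-bs-\int_{(0,\infty)}\log(1+s\theta)\,U(d\theta)\Big),\qquad s\ge0,\tag{2}
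$$
with a drift $b\ge0$ and a positive measure $U$. The total mass of $U$ is the *Thorin mass*. Following [17], $\mathrm{GGC}(\beta)$ denotes the GGCs with $b=0$ and Thorin mass at most $\beta$. We use the following standard facts [2], [18].

- **(T1)** Laws in $\mathcal T$ are i.d., self-decomposable and unimodal. Those carried by $[0,\infty)$ are exactly the GGCs.
- **(T2)** For $W\ge0$, the variable $\sqrt W g$ is in $\mathcal T$ if and only if $W$ is a GGC. Every symmetric law in $\mathcal T$ has this form.

### B. A Multiplier Property of Dirichlet Means

Let $(D_1,\dots,D_n)$ be a Dirichlet vector with parameters $a_l>0$. We call $\beta=\sum_la_l$ its order. For $\theta_l>0$, the bounded variable $V=\sum_lD_l\theta_l$ is a *Dirichlet mean of order* $\beta$ (cf. [19]). The beta–gamma algebra and analytic continuation give
$$
\sum_l\theta_l\gamma_{a_l}\overset d=\gamma_\beta V,\qquad \mathbb E\Big(\sum_lD_lw_l\Big)^{-\beta}=\prod_lw_l^{-a_l}\quad(w_l\in\Pi).\tag{3}
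$$

For $z\in\Pi$, let $\Delta(z)=\{0\}\cup\{1/(z+\tau):\operatorname{Re}\tau\ge0\}$. This is the closed disc with diameter $[0,1/\operatorname{Re}z]$.

**Definition 2.2.** The class $\mathcal L_\beta^K$ consists of the zero-free holomorphic functions $f$ on $\Pi^K$ such that $-\partial_kf(\mathbf z)/f(\mathbf z)\in\beta\Delta(z_k)$ for all $k$ and $\mathbf z$.

Since $\Delta(z)$ is convex and contains $0$, these classes increase with $\beta$, and $\mathcal L^K_\alpha\cdot\mathcal L^K_\beta\subset\mathcal L^K_{\alpha+\beta}$. If a polynomial $p$ has no zeros in $\Pi^K$ and has degree at most $n$ in each variable, then factoring it in each variable shows that
$$
p^{-\alpha}\in\mathcal L^K_{n\alpha}\qquad(\alpha>0).\tag{4}
$$

The next proposition is our main tool.

**Proposition 2.1.** *Let $f\in\mathcal L^K_\beta$, and let $V_1,\dots,V_K$ be independent Dirichlet means of order $\beta$.*

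*(a) The function $\mathbf z\mapsto\mathbb Ef(V_1z_1,\dots,V_Kz_K)$ belongs to $\mathcal L_\beta^K$.*

*(b) If $\mathbb Ee^{\epsilon|Y|}<\infty$ for some $\epsilon>0$, and $\mathbb Ee^{itY}=\mathbb Ef(V_1t,\dots,V_Kt)$ for all $t>0$, then $Y\in\mathcal T$.*

## III. Infinite Divisibility for Gram Matrices

We first consider symmetric coefficients, for which the matrices play no role, and then GGC coefficients. All proofs are in Appendix B.

### A. Symmetric Coefficients

**Theorem 3.1.** *Let $\xi_1,\dots,\xi_K$ be independent and symmetric, with $\xi_k^2\in\mathrm{GGC}(1/2)$. Then $Q_{\mathbf C}\in\mathcal T$ for every real symmetric $\mathbf C$. In particular, for arbitrary $\mathbf A_1,\dots,\mathbf A_K$, every linear statistic of $\mathbf A^*\mathbf A$ is i.d. and unimodal, and every $\|\mathbf A\mathbf x\|_2^2$ is a GGC.*

**Corollary 3.1.** *The conclusion of Theorem 3.1 holds whenever the $\xi_k$ are independent, symmetric and in $\mathcal T$.*

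This covers the Laplace, logistic, Student, symmetric variance-gamma and symmetric stable laws. For example, the sample variance of a Cauchy sample is i.d. Since $\mathcal T$ is weakly closed, the conclusion also holds for any double integral against a symmetric stable process that is a limit of integrals of step functions.

The hypothesis of Theorem 3.1 cannot be weakened.

**Theorem 3.2.** *For non-degenerate i.i.d. real variables $\xi_1,\xi_2,\dots$, the following are equivalent:*

1. *$Q_{\mathbf C}\in\mathcal T$ for every $K$ and every real symmetric $K\times K$ matrix $\mathbf C$;*
2. *$(\pm\xi_1\pm\dots\pm\xi_K)^2$ is a GGC for every $K$ and all choices of signs;*
3. *$\xi_1$ is symmetric and $\xi_1^2\in\mathrm{GGC}(1/2)$.*

**Remark 3.1.** Theorem 3.2 concerns the Thorin class. Condition 3 is not necessary for mere infinite divisibility of all quadratic forms, as non-centered Gaussian coefficients show.

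### B. GGC Coefficients

The *graph* of $\mathbf C$ has vertices $1,\dots,K$ and an edge $jk$ whenever $C_{jk}\ne0$. Loops are allowed, and a loop is a walk of length one. A vertex is *mixed* if its row of $\mathbf C$ has both a positive and a negative entry.

**Theorem 3.3.** *For a real symmetric matrix $\mathbf C$, the following are equivalent:*

1. *$Q_{\mathbf C}\in\mathcal T$ for all independent GGC variables $\xi_k$;*
2. *$Q_{\mathbf C}$ is i.d. for all independent gamma variables $\xi_k$, of arbitrary shapes and scales;*
3. *no walk of odd length joins two mixed vertices, distinct or not.*

*In particular, if all $C_{jk}\ge0$, then $Q_{\mathbf C}$ is a GGC for all independent GGC variables $\xi_k$.*

Thus $\xi_1\xi_2-\xi_2\xi_3-\xi_3\xi_4+\xi_4\xi_5$ is always i.d., whereas $\xi_1\xi_2-\xi_2\xi_3+\xi_3\xi_4$ and $(\xi_1-\xi_2)^2$ need not be. We can now say exactly when the Gram matrix of a GGC series is again such a series.

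**Corollary 3.2.** *For nonzero matrices $\mathbf A_1,\dots,\mathbf A_K$, the following are equivalent:*

1. *the random matrix $\mathbf A^*\mathbf A$ is i.d. for all independent GGC coefficients;*
2. *for all $j,k$, the matrix $\mathbf A_j^*\mathbf A_k+\mathbf A_k^*\mathbf A_j$ is a nonnegative multiple of $\mathbf A_j^*\mathbf A_j$;*
3. *for all independent GGC coefficients, $\mathbf A^*\mathbf A=\sum_r\eta_r\mathbf M_r$ with independent GGC variables $\eta_r$ and fixed matrices $\mathbf M_r\succeq\mathbf 0$.*

The last assertion of Theorem 3.3 is special to degree two.

**Proposition 3.1.** *There are independent gamma variables $x,y$ and constants $\delta,t>0$ such that $x^2+\delta xy^2+ty$ is not i.d.*

## IV. Applications in Compressed Sensing

A measurement matrix should rarely map a signal close to zero. The results above give a bound on this event in terms of a mean and a variance only.

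**Theorem 4.1.** *Let $X=\|\mathbf A\mathbf x\|_2^2$. Assume either that the coefficients satisfy the hypothesis of Theorem 3.1, or that they are independent GGCs and $\mathbf x^*\mathbf G_{jk}\mathbf x\ge0$ for all $j,k$. If $X$ has mean $\mu$ and variance $v\in(0,\infty)$, then*
$$
\mathbb P\{X\le\epsilon\mu\}\le\big(\epsilon e^{1-\epsilon}\big)^{\mu^2/v},\qquad0<\epsilon<1.\tag{5}
$$

The right-hand side is the Chernoff bound for the gamma law with the same mean and variance. Chi-square variables with many degrees of freedom therefore show that the exponent is optimal. The inequality fails for Rademacher coefficients, for which $X$ can have an atom at zero.

As an example, let $\mathbf A$ consist of $M$ rows of the circulant matrix generated by i.i.d. symmetric Thorin variables with unit variance and fourth moment $m_4<\infty$. By (T2), $m_4\ge3$. If $\mathbf x$ is a real $S$-sparse unit vector, the matrix $\mathbf C\succeq\mathbf 0$ in (1) satisfies $\operatorname{tr}\mathbf C=M$ and $\|\mathbf C\|\le\|\mathbf x\|_1^2\le S$. Hence
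$$
v=2\operatorname{tr}\mathbf C^2+(m_4-3)\sum_kC_{kk}^2\le(m_4-1)MS,
$$
and
$$
\mathbb P\{\|\mathbf A\mathbf x\|_2^2\le\epsilon M\}\le\big(\epsilon e^{1-\epsilon}\big)^{M/((m_4-1)S)}.
$$

## V. Conclusion

We have studied how much infinite divisibility a matrix series passes to its Gram matrix. With symmetric Thorin coefficients, all linear statistics stay in the Thorin class, and we found the exact class of i.i.d. laws for which this happens. With GGC coefficients, a parity condition on a signed graph decides the matter.

Two questions remain open. The first is to describe the i.i.d. laws whose quadratic forms are all i.d. without necessarily lying in $\mathcal T$. The second is to find the analogue of Theorem 3.3 for identically distributed coefficients, since our counterexamples use different laws for different coefficients.

## Appendix A: Prestarlike Functions

Let $\mathbb D$ be the unit disc, and let $*$ denote the coefficientwise product of power series. For $\alpha<1$, a holomorphic function $G(\zeta)=\zeta+\cdots$ on $\mathbb D$ is *starlike of order* $\alpha$ if $\operatorname{Re}(\zeta G'/G)>\alpha$. Such a function vanishes only at $0$. A function $P$ is *prestarlike of order* $\alpha$ if $P*\zeta(1-\zeta)^{2\alpha-2}$ is starlike of order $\alpha$.

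**Theorem A.1** (Suffridge [11]; Ruscheweyh [12, Theorems 2.1 and 2.4]). *Let $\alpha<1$. Let $P$ be prestarlike and $G$ starlike, both of order $\alpha$. Then $P*G$ is starlike of order $\alpha$. For every holomorphic $H$ on $\mathbb D$, the function $(P*(GH))/(P*G)$ takes its values in the closed convex hull of $H(\mathbb D)$.*

We need the following half-plane version.

**Lemma A.1.** *Let $f\in\mathcal L^1_\beta$.*

*(a) The function $f$ is a locally uniform limit of functions $c\prod_m(z+\tau_m)^{-\alpha_m}$ with $\tau_m\in\Pi$, $\alpha_m>0$ and $\sum_m\alpha_m=\beta$.*

*(b) Let $Z=\sum_lD_lz_l$, where $z_l\in\Pi$ and $(D_l)$ is a Dirichlet vector of order $\beta$. Then $\mathbb Ef(Z)\ne0$. For every holomorphic $h$ on $\Pi$, the ratio $\mathbb E[f(Z)h(Z)]/\mathbb Ef(Z)$ lies in the closed convex hull of $h(\Pi)$.*

*Proof.* Put $\zeta=\chi(z):=(z-1)/(z+1)$ and $F(\zeta)=(z+1)^\beta f(z)$. At a given point, write $-f'/f=\beta/(z+\tau)$ and $y=\chi(\tau)$, with $y=1$ if $f'=0$ there. Then $|y|\le1$, and differentiation gives $F'/F=\beta y/(1-\zeta y)$. Hence $\operatorname{Re}(\zeta F'/F)>-\beta/2$, so $G(\zeta)=\zeta F(\zeta)/F(0)$ is starlike of order $1-\beta/2$.

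(a) By the Herglotz formula,
$$
F(\zeta)=F(0)\exp\Big(-\beta\int\log(1-\zeta y)\,\pi(dy)\Big)
$$
for a probability measure $\pi$ on the unit circle. Approximate $\pi$ by finitely supported probability measures on $\mathbb D$, and use
$$
(z+1)(1-\chi(z)y)=(1-y)\big(z+\chi^{-1}(y)\big).\tag{6}
$$

(b) Let $X=\sum_lD_l\chi(z_l)$. For every holomorphic $H$ on $\mathbb D$,
$$
\mathbb E\big[(Z+1)^{-\beta}H(\chi(Z))\big]=\prod_l(z_l+1)^{-a_l}\cdot\mathbb EH(X).\tag{7}
$$
Indeed, for $H(\zeta)=(1-\zeta y)^{-\beta}$ with $-1<y<1$, this follows from (3) and (6). Expanding in $y$ gives (7) for monomials. The general case follows because $X$ and $\chi(Z)$ stay in a compact subset of $\mathbb D$.

Choose $r$ with $\max_l|\chi(z_l)|<r<1$, and put $P(\zeta)=\sum_{n\ge0}\mathbb E(X/r)^n\zeta^{n+1}$. By (3),
$$
P*\zeta(1-\zeta)^{-\beta}=\zeta\prod_l\big(1-\zeta\chi(z_l)/r\big)^{-a_l},
$$
which is starlike of order $1-\beta/2$. Thus $P$ is prestarlike of that order. Moreover, $(P*\zeta H)(r)=r\,\mathbb EH(X)$ for every holomorphic $H$. Apply Theorem A.1 at the point $r$, with the function $h\circ\chi^{-1}$, and then use (7) for $F$ and for $F\cdot(h\circ\chi^{-1})$. ∎

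## Appendix B: Proofs of the Main Results

### A. Proof of Proposition 2.1

(a) By iteration, it suffices to treat $\tilde f(\mathbf z)=\mathbb Ef(Vz_1,z_2,\dots,z_K)$, where $V=\sum_lD_l\theta_l$. Lemma A.1(b), applied with the points $\theta_lz_1$, shows that $\tilde f$ has no zeros. For $k\ne1$, apply it with $h=-\partial_kf/f$, regarded as a function of the first variable. The values of $h$ lie in the closed convex set $\beta\Delta(z_k)$, and therefore so does $-\partial_k\tilde f/\tilde f$.

For $k=1$, fix and suppress the other variables. By Lemma A.1(a) and (3), we may assume that
$$
f(z)=\prod_m(z+\tau_m)^{-\alpha_m}=\mathbb E(z+T)^{-\beta},\qquad T=\sum_mD'_m\tau_m,
$$
where $(D'_m)$ is an independent Dirichlet vector of order $\beta$. Averaging over $V$ first gives $\tilde f(z)=\mathbb Ef_z(T)$ and $-\tilde f'(z)=\mathbb E[f_z(T)h_z(T)]$, where
$$
f_z(\tau)=\prod_l(\theta_lz+\tau)^{-a_l},\qquad h_z(\tau)=\sum_l\frac{a_l}{z+\tau/\theta_l}.
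$$
We have $f_z\in\mathcal L^1_\beta$ and $h_z(\Pi)\subset\beta\Delta(z)$. Lemma A.1(b) now gives $-\tilde f'/\tilde f\in\beta\Delta(z)$.

(b) By (a), the characteristic function of $Y$ extends from $(0,\infty)$ to a zero-free holomorphic function $\phi$ on $\Pi$ with $\operatorname{Re}(\phi'/\phi)\le0$. Thus $\frac{d}{dw}\log\phi(-iw)$ has nonnegative imaginary part on the upper half-plane. Near $0$ it equals the derivative of $\log\mathbb Ee^{wY}$, which is real analytic. Its Nevanlinna measure $\nu$ therefore vanishes near $0$, and $\int\tau^{-2}\nu(d\tau)<\infty$. Integrating the Nevanlinna representation gives
$$
\log\mathbb Ee^{wY}=bw+\frac{\sigma^2w^2}2-\int\Big[\log\Big(1-\frac w\tau\Big)+\frac w\tau\Big]\nu(d\tau).
$$
This is the cumulant function of a Gaussian variable plus a limit of sums of centered multiples of gamma variables. Hence $Y\in\mathcal T$. ∎

### B. Proof of Theorem 3.1

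Every law in $\mathrm{GGC}(1/2)$ is a weak limit of finite sums $\sum_l\theta_l\gamma_{a_l}$ with $\theta_l>0$ and $\sum_la_l=1/2$. To see this, discretize $U$ in (2) and place any missing mass close to zero. Since $\mathcal T$ is weakly closed, we may assume that each $\xi_k^2$ is such a sum. By (3) and symmetry, we may then write
$$
\xi_k=\sqrt{V_k/2}\;g_k,\tag{8}
$$
with independent Dirichlet means $V_k$ of order $1/2$. The $V_k$ are bounded, so $|Q_{\mathbf C}|$ has an exponential moment.

Consider the polynomial
$$
p(\mathbf z)=\det\big(\mathbf I-i\operatorname{diag}(\mathbf z)\mathbf C\big)=\prod_kz_k\cdot\det\big(\operatorname{diag}(1/z_k)-i\mathbf C\big).
$$
It has degree at most one in each variable. It has no zeros in $\Pi^K$, because the last matrix has positive definite Hermitian part there. By (4), $f=p^{-1/2}$ belongs to $\mathcal L^K_{1/2}$. For the branch that tends to $1$ at the origin, Gaussian integration gives
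$$
\mathbb E\big[e^{itQ_{\mathbf C}}\mid V_1,\dots,V_K\big]=f(V_1t,\dots,V_Kt),\qquad t>0.
$$
Proposition 2.1(b) shows that $Q_{\mathbf C}\in\mathcal T$. The remaining assertions follow from (T1). ∎

### C. Proofs of Corollary 3.1 and Theorem 3.2

**Lemma B.1.** *Suppose that $Y^2$ is a GGC and that*
$$
\liminf_{s\to\infty}\sqrt s\,\mathbb Ee^{-sY^2}>0.\tag{9}
$$
*Then $Y^2\in\mathrm{GGC}(1/2)$, and $\operatorname{Re}\mathbb Ee^{itY}=\mathbb Ee^{-t^2W/2}$ for some random variable $W\ge0$. Condition (9) holds whenever the characteristic function $\phi_Y$ is nonnegative.*

*Proof.* By (2) and (9), $bs+\int\log(1+s\theta)\,U(d\theta)\le\frac12\log s+O(1)$ as $s\to\infty$. Hence $b=0$, and Fatou's lemma bounds the Thorin mass by $1/2$. By the approximation leading to (8), $\mathbb E\cos(tY)$ is a pointwise limit of functions $\mathbb Ee^{-t^2V/4}$. The continuity theorem for Laplace transforms yields $W$.

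Finally, $\mathbb Ee^{-sY^2}=\mathbb E\phi_Y(\sqrt{2s}\,g)$. If $\phi_Y\ge0$, this is at least $\frac12\mathbb P\{\sqrt{2s}|g|\le\delta\}$ for some $\delta>0$, which gives (9). ∎

*Proof of Corollary 3.1.* By (T2), $\xi_k=\sqrt Wg$ with $W$ a GGC. Then $\xi_k^2=Wg^2$ is a GGC, since independent products of GGCs are GGCs [3]. The characteristic function of $\xi_k$ is positive, so Lemma B.1 gives $\xi_k^2\in\mathrm{GGC}(1/2)$. ∎

*Proof of Theorem 3.2.* Theorem 3.1 gives 3⇒1, and (T1) gives 1⇒2. Assume 2, and let $\phi$ be the characteristic function of $\xi_1$.

The variable $\xi_1-\xi_2$ has characteristic function $|\phi|^2\ge0$. By Lemma B.1, it has the law of $\sqrt Wg$, and $\mathbb P\{W>0\}>0$ by non-degeneracy. For $n\ge1$, let $T=\xi_3+\dots+\xi_{n+2}$ and $Y=\sqrt Wg+T$. Then $Y^2$ is a GGC by assumption, and
$$
\mathbb E\big[e^{-sY^2}\mid W,T\big]=(1+2sW)^{-1/2}\exp\Big(-\frac{sT^2}{1+2sW}\Big).
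$$
Fatou's lemma on $\{W>0\}$ gives (9). By Lemma B.1,
$$
|\phi(t)|^2\operatorname{Re}\big(\phi(t)^n\big)>0\qquad\text{for all }t\in\mathbb R,\ n\ge1.
$$
A complex number whose positive integer powers all have positive real part is a positive real number. Thus $\phi>0$, so $\xi_1$ is symmetric. Applying Lemma B.1 to $\xi_1$ completes the proof. ∎

### D. Proof of Theorem 3.3: Sufficiency

The implication 1⇒2 is immediate. We prove 3⇒1. Different components of the graph contribute independent summands, so we assume that the graph is connected. By weak approximation, we also assume that each coefficient is a finite sum $\xi_k=\sum_l\theta_{kl}\gamma_{a_{kl}}$ with $\theta_{kl}>0$.

For $\beta>a_k:=\sum_la_{kl}$, the variable
$$
V_k=\frac{\beta\xi_k+\beta^{-1}\gamma_{\beta-a_k}}{\sum_l\gamma_{a_{kl}}+\gamma_{\beta-a_k}},\tag{10}
$$
with the same gamma variables in numerator and denominator, is a Dirichlet mean of order $\beta$. It tends to $\xi_k$ in probability as $\beta\to\infty$.

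*Case 1: there is no mixed vertex.* By connectedness, all nonzero entries have the same sign, which we may take to be positive. Let $\Gamma_{jk}$ be independent copies of $\gamma_n/n$, take $\beta=2Kn$ with $n$ large, and put
$$
Q'=\sum_{j,k}C_{jk}\Gamma_{jk}V_jV_k,\qquad Y=\sqrt{2Q'}\,g.
$$
Then $|Y|\le Q'+g^2/2$ has an exponential moment, and $\mathbb Ee^{itY}=\mathbb Ef(V_1t,\dots,V_Kt)$ with
$$
f(\mathbf z)=\prod_{j,k}\big(1+C_{jk}z_jz_k/n\big)^{-n}.
$$
A product of two points of $\Pi$ is never a negative real number. Hence $f\in\mathcal L^K_\beta$ by (4). Proposition 2.1(b) gives $Y\in\mathcal T$, so $Q'$ is a GGC by (T2). As $n\to\infty$, $Q'$ converges in law to $Q_{\mathbf C}$.

*Case 2: there is a mixed vertex.* Condition 3 forces the graph to be bipartite, with all mixed vertices on one side $\mathcal J$. Each row $k\notin\mathcal J$ has a single sign $\epsilon_k$. Thus
$$
Q_{\mathbf C}=\sum_{k\notin\mathcal J}\epsilon_k\xi_k\,\ell_k(\boldsymbol\xi),\qquad \ell_k(\mathbf z)=2\sum_{j\in\mathcal J}|C_{jk}|z_j.
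$$
Replace $\xi_j$ by $V_j$ for $j\in\mathcal J$. The resulting variable has an exponential moment. Its characteristic function is $\mathbb Ef((V_jt)_{j\in\mathcal J})$, where
$$
f(\mathbf z)=\prod_{k\notin\mathcal J}\prod_l\big(1-i\epsilon_k\theta_{kl}\ell_k(\mathbf z)\big)^{-a_{kl}}.
$$
Each affine factor has nonzero imaginary part on $\Pi^{|\mathcal J|}$. Hence $f\in\mathcal L_\beta^{|\mathcal J|}$ for all large $\beta$. Apply Proposition 2.1(b) and let $\beta\to\infty$. ∎

### E. Proof of Theorem 3.3: Necessity

The characteristic function of an i.d. law has no real zeros. We produce zeros from the entire function
$$
\Psi(w)=w\int_0^\infty e^{-wu-u^2}\,du=\frac{\sqrt\pi}2\,w\,e^{w^2/4}\operatorname{erfc}(w/2).
$$
For $w>0$, we have $\Psi(w)=\mathbb Ee^{-\gamma_1^2/w^2}$. By [20, §§7.12–7.13], $\Psi$ is bounded on each sector $|\arg w|\le3\pi/4-\delta$, and it has a pair of conjugate zeros with $\pi/2<|\arg w|<3\pi/4$. (The first zeros of erfc are approximately $-1.355\pm1.991i$.)

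**Lemma B.2.** *Let $\mathbf B$ be a symmetric matrix and $\boldsymbol\lambda$ a vector, both with nonnegative entries. Suppose that some walk of odd length in the graph of $\mathbf B$ has both ends in the support of $\boldsymbol\lambda$. Then there are $t>0$ and independent variables $x_j$, each gamma distributed or zero, such that*
$$
\mathbb E\exp\big(-i[\mathbf x^T\mathbf B\mathbf x-t\boldsymbol\lambda^T\mathbf x]\big)=0.
$$

*Proof. Step 1: reduction to layers.* Let $L_m$ be the set of vertices at distance $m$ from the support $L_0$ of $\boldsymbol\lambda$. The odd walk must use an edge inside some layer. Let $L_r$ be the first layer that contains an edge.

If $L_r$ has a vertex $v$ with a loop, keep only $v$ from that layer. Otherwise keep two adjacent vertices $v,v'$. Keep all of $L_0,\dots,L_{r-1}$, and set the other variables to zero. Then
$$
\mathbf x^T\mathbf B\mathbf x=q_0(\mathbf x)+q_1(\mathbf x),
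$$
where $q_0$ contains only products from consecutive layers, and $q_1$ equals $B_{vv}x_v^2$ or $2B_{vv'}x_vx_{v'}$.

Take shapes $a_v=1$ and, if $v'$ is present, $a_{v'}=1/2$. The other shapes $a_j$ are chosen below. On the positive orthant, put
$$
\omega(d\mathbf x)=\prod_jx_j^{a_j-1}\,d\mathbf x,\qquad \mathbb P_0(d\mathbf x)\propto e^{-q_0(\mathbf x)-\boldsymbol\lambda^T\mathbf x}\,\omega(d\mathbf x).
$$
Suppose that $\mathbb P_0$ can be normalized. Given the lower layers, the variables in layer $r$ are then independent gamma variables. The duplication formula $4\gamma_1\gamma_{1/2}\overset d=\gamma_1^2$ shows that, under $\mathbb P_0$,
$$
q_1\overset d=\gamma_1^2/R^2.\tag{11}
$$
Here $R$ is a positive constant if $r=0$. Otherwise it is a positive, continuous, homogeneous function of the variables in $L_{r-1}$.

*Step 2: choice of shapes.* We claim that, for every $\delta>0$, the shapes can be chosen so that $\mathbb P_0$ can be normalized and $\mathbb P_0\{|R/c-1|\ge\delta\}<\delta$ for some constant $c>0$. We use induction on $r$, the case $r=0$ being trivial.

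Let $\mathbf y$ denote the variables in $L_0$. They enter $q_0$ through a term $\mathbf m(\mathbf y)^T\mathbf x_{L_1}$, where $\mathbf m$ is linear and has positive entries. Deleting $L_0$ and using $\mathbf m$ in place of $\boldsymbol\lambda$ gives a system with one layer fewer. Choose its shapes by the induction hypothesis for $\mathbf m(\mathbf y^*)$, where $y_j^*=1/\lambda_j$.

Let $I(\mathbf m)$ be the total mass of this reduced system. It decreases in $\mathbf m$. Scaling alternate layers by $s^{-1}$ and $s$ shows that $I(s\mathbf m)=s^{-\kappa}I(\mathbf m)$ for some $\kappa$, and $\kappa>0$ by monotonicity. Hence $I$ is finite and continuous on positive vectors, and
$$
I(\mathbf m(\mathbf y))\le\text{const}\cdot\sum_jy_j^{-\kappa}.
$$

Give every vertex of $L_0$ the shape $a>2\kappa$. Then $\mathbb P_0$ can be normalized. Under it, $\mathbf y/a$ has the law of independent variables $\gamma_a/(a\lambda_j)$, reweighted by $I\circ\mathbf m$. These weights are bounded in $L^2$ as $a\to\infty$, so $\mathbf y/a\to\mathbf y^*$ in probability.

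After alternate layers are scaled by $a$ and $a^{-1}$, the conditional law of the remaining variables is that of the reduced system with $\mathbf m(\mathbf y/a)$. By dominated convergence, the law of the reduced system is continuous in $\mathbf m$ in total variation. The scalings multiply $R$ by a constant, so the claim holds for large $a$.

*Step 3: analytic continuation.* For $\epsilon>0$, $\rho\in\Pi$ and $\eta\in\overline\Pi\setminus\{0\}$, define
$$
Z_\epsilon(\rho,\eta)=\int\exp\Big(-\eta\,\mathbf x^T\mathbf B\mathbf x-\rho\,\boldsymbol\lambda^T\mathbf x-\epsilon\sum_jx_j\Big)\,\omega(d\mathbf x).
$$
The set $O=L_{r-1}\cup L_{r-3}\cup\cdots$ contains no edge. Integrating out its variables produces the factors
$$
\Gamma(a_j)\big(\epsilon+\rho\lambda_j+2\eta(\mathbf B\mathbf x)_j\big)^{-a_j},\qquad j\in O.
$$
The numbers $1,\rho,\eta$ lie in a sector of opening less than $\pi$. Hence, locally uniformly in $(\rho,\eta)$, there is $\delta\in(0,\operatorname{Re}\rho]$ such that
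$$
|\epsilon+\rho\lambda_j+2\eta(\mathbf B\mathbf x)_j|\ge\delta\big(\lambda_j+2(\mathbf B\mathbf x)_j\big)\qquad\text{for all }\epsilon\ge0.
$$
The remaining integrand is therefore dominated by a function whose integral is $\int e^{-\delta q_0-\delta\boldsymbol\lambda^T\mathbf x}\,d\omega$. This is finite, as one sees by scaling the even layers. So $Z_\epsilon$ converges, locally boundedly as $\epsilon\downarrow0$, to a continuous function $Z_0$ that is holomorphic on $\Pi^2$.

For $\rho,\eta>0$, substitute $x_j=x_j'/\rho$ on the even layers and $x_j=\rho x_j'/\eta$ on the odd layers. By (11),
$$
Z_0(\rho,\eta)=c_0\,\rho^{\kappa_1}\eta^{\kappa_2}\,\mathbb E_0\Psi(Rw),\qquad w=\big(\rho/\sqrt\eta\big)^{(-1)^r},\tag{12}
$$
with $c_0>0$ and real $\kappa_1,\kappa_2$. On the whole parameter domain we have $|\arg w|<3\pi/4$. The bounds on $\Psi$, analytic continuation and continuity therefore extend (12) to that domain.

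*Step 4: existence of a zero.* Put $\eta=i$ and $\rho=\sigma-it$, with $\sigma,t>0$. Then $w$ ranges over the sector $-3\pi/4<\arg w<-\pi/4$ or over its conjugate. Each of these contains a zero of $\Psi$.

By Step 2, the shapes can be chosen so that $\mathbb E_0\Psi(Rw/c)$ approximates $\Psi(w)$ as closely as desired on compact subsets of the sector. By Hurwitz's theorem, $Z_0(\cdot,i)$ then has an isolated zero in the open fourth quadrant. By Vitali's and Hurwitz's theorems, so does $Z_\epsilon(\cdot,i)$ for small $\epsilon>0$.

Finally, $Z_\epsilon(\sigma-it,i)$ is a positive multiple of the expectation in the lemma, for gamma variables with shapes $a_j$ and rates $\epsilon+\sigma\lambda_j$. ∎

*Proof of 2⇒3.* Suppose that 3 fails. We may replace $\mathbf C$ by $-\mathbf C$ at any point. We will find a vertex set $\mathcal I$ and a nonnegative vector $\mathbf b$, supported outside $\mathcal I$, such that $\mathbf B=\mathbf C_{\mathcal I\mathcal I}$ and $\boldsymbol\lambda=-(\mathbf C\mathbf b)_{\mathcal I}$ satisfy the hypothesis of Lemma B.2.

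This suffices. With $\boldsymbol\xi=\mathbf x+t\mathbf b/2$, we obtain
$$
Q_{\mathbf C}=\mathbf x^T\mathbf B\mathbf x-t\boldsymbol\lambda^T\mathbf x+\text{const},
$$
which is not i.d. Nonnegative constants are weak limits of gamma laws, and the i.d. laws are weakly closed, so 2 fails.

If a mixed vertex $v$ has a loop, we may assume that $C_{vv}>0>C_{uv}$ for some $u$. Take $\mathcal I=\{v\}$ and $\mathbf b=\mathbf e_u$.

Now suppose that no mixed vertex has a loop. Let $v_0,\dots,v_n$ be a shortest odd walk between mixed vertices. No interior vertex is mixed, since it would split off a shorter odd walk. Hence all edges of the walk have the same sign, which we take to be positive. Choose $u,u'$ with $C_{uv_0}<0$ and $C_{u'v_n}<0$.

- If $n\ge3$, no two mixed vertices are adjacent. The rows $u,u'$ are then nonpositive, and the rows of the interior vertices are nonnegative. Take $\mathcal I=\{v_0,\dots,v_n\}$ and $\mathbf b=\mathbf e_u+\mathbf e_{u'}$.
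- If $n=1$, $C_{uv_1}\le0$ and $C_{u'v_0}\le0$, the same choice works.
- Otherwise $n=1$ and, by symmetry, we may assume that $C_{uv_1}>0$. Then $u$ is mixed and so has no loop. Replace $\mathbf C$ by $-\mathbf C$, and take $\mathcal I=\{u,v_0\}$ and $\mathbf b=\mathbf e_{v_1}$. ∎

### F. Proof of Corollary 3.2

The implication 3⇒1 is clear.

Suppose that 2 fails for some $j,k$. Separating $\mathbf G_{jk}$ from the ray $[0,\infty)\mathbf G_{jj}$ gives a Hermitian $\mathbf H$ with $\operatorname{tr}(\mathbf H\mathbf G_{jk})<0\le\operatorname{tr}(\mathbf H\mathbf G_{jj})$. Adding a small positive multiple of $\mathbf I$ makes the second inequality strict. In the form (1), the vertex $j$ is then mixed and has a loop. By Theorem 3.3, this linear image of $\mathbf A^*\mathbf A$ is not always i.d., so 1 fails.

Finally, assume 2, and join $j$ to $k$ when $\mathbf G_{jk}\ne\mathbf 0$. Within each connected component, all $\mathbf G_{jk}$ are nonnegative multiples of a single matrix $\mathbf M_r\succeq\mathbf 0$. Thus $\mathbf A^*\mathbf A=\sum_r\eta_r\mathbf M_r$, where the $\eta_r$ are quadratic forms with nonnegative coefficients in disjoint sets of variables. They are independent GGCs by Theorem 3.3. ∎

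### G. Proof of Proposition 3.1

For $w\in\Pi$, put
$$
\Phi(w)=\int_0^\infty e^{-ix^2-wx}\,dx=\Psi(we^{-i\pi/4})/w.
$$
This function has a zero $w_0\in\Pi$. Fix $0<\epsilon<\operatorname{Re}w_0$.

Let $x$ be exponential with rate $\epsilon$, and let $y$ be gamma with shape $a$ and rate $\sigma$. Put $\delta=a^{-2}$, $\rho=\sigma+it$ and $w=i/\rho^2$. As $\sigma$ and $t$ range over $(0,\infty)$, $w$ ranges over $\Pi$.

On the sector $-\arg\rho\le\arg y\le0$ we have $\operatorname{Re}(iy^2)\ge0$ and $\operatorname{Re}(\rho y)\ge\sigma|y|$. We may therefore rotate the $y$-integral to the ray $\arg y=-\arg\rho$, which gives
$$
\mathbb Ee^{-i(x^2+\delta xy^2+ty)}=\epsilon\,(\sigma/\rho)^a\;\mathbb E\,\Phi\big(\epsilon+w\gamma_a^2/a^2\big).
$$
The last expectation is holomorphic in $w$ and bounded by $1/\epsilon$. It tends to $\Phi(\epsilon+w)$ as $a\to\infty$. By Vitali's and Hurwitz's theorems, it has a zero in $\Pi$ for large $a$. ∎

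### H. Proof of Theorem 4.1

By Theorem 3.1 or Theorem 3.3, $X$ has a representation (2). The measure $m=b\delta_0+\theta\,U(d\theta)$ has total mass $\mu$ and first moment $v$. By Jensen's inequality,
$$
-\frac d{ds}\log\mathbb Ee^{-sX}=\int\frac{m(d\theta)}{1+s\theta}\ge\frac{\mu}{1+sv/\mu}.
$$
Hence $\mathbb Ee^{-sX}\le(1+sv/\mu)^{-\mu^2/v}$. Now use $\mathbb P\{X\le\epsilon\mu\}\le e^{s\epsilon\mu}\,\mathbb Ee^{-sX}$, with $s$ chosen so that $1+sv/\mu=1/\epsilon$. ∎

## References

[1] C. Zhang, X. Gao, M.-H. Hsieh, H. Hang, and D. Tao, "Matrix infinitely divisible series: Tail inequalities and their applications," arXiv:1809.00781.

[2] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Lecture Notes in Statistics 76. Springer, 1992.

[3] L. Bondesson, "A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables," *J. Theoret. Probab.*, vol. 28, 2015.

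[4] P. Lévy, "The arithmetical character of the Wishart distribution," *Proc. Cambridge Philos. Soc.*, vol. 44, 1948.

[5] R. B. Bapat, "Infinite divisibility of multivariate gamma distributions and M-matrices," *Sankhyā Ser. A*, vol. 51, 1989.

[6] A. Basse-O'Connor, J. Pedersen, and V. Rohde, "On infinite divisibility of a class of two-dimensional vectors in the second Wiener chaos," arXiv:1705.09508.

[7] T. Sjödin, "The power problem for generalized gamma convolutions (GGC) and related questions," arXiv:2601.04038.

[8] M. Wang and S. Yin, "Powers of generalized gamma convolutions," arXiv:2609.26558.

[9] T. K. Kloster, "A characterization and closure property of Thorin's class," arXiv:2611.01058.

[10] P. Mergny, "Stability of the Markov–Krein transform under classical convolutions," arXiv:2610.18436.

[11] T. J. Suffridge, "Starlike functions as limits of polynomials," in *Advances in Complex Function Theory*, Lecture Notes in Mathematics 505. Springer, 1976.

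[12] S. Ruscheweyh, *Convolutions in Geometric Function Theory*. Presses de l'Université de Montréal, 1982.

[13] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[14] J. Borcea and P. Brändén, "The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability," *Invent. Math.*, vol. 177, 2009.

[15] D. G. Wagner, "Weighted enumeration of spanning subgraphs with degree constraints," *J. Combin. Theory Ser. B*, vol. 99, 2009.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[17] A. Behme and L. Bondesson, "A class of scale mixtures of gamma(k)-distributions that are generalized gamma convolutions," arXiv:1507.04017.

[18] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

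[19] L. F. James, B. Roynette, and M. Yor, "Generalized gamma convolutions, Dirichlet means, Thorin measures, with explicit examples," *Probab. Surveys*, vol. 5, 2008.

[20] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
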